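# A SHORT PROOF OF THE SPECTRAL RADIUS BOUND FOR THE GENERALIZED PRECONDITIONED HSS METHOD FOR NON-HERMITIAN POSITIVE-DEFINITE LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized preconditioned Hermitian and skew-Hermitian splitting (GPHSS) iteration for a positive-definite linear system uses two Hermitian positive definite matrices $P_1,P_2$ and two parameters $\alpha\ge0$, $\beta>0$. Yin and Dou bounded the spectral radius of its iteration matrix by $\kappa\delta_1\delta_2$, where $\kappa$ is a condition number and $\delta_1,\delta_2$ are explicit spectral quantities. We give a short, self-contained proof that works in a single inner product, the one defined by $(\alpha P_1+\beta P_2)^{-1}$. The iteration matrix is similar to a product of two factors. One is self-adjoint in this inner product, and the other is estimated by expanding a square. Under the same hypotheses, the proof gives the stronger bound $\delta_1\delta_2$.

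*Mathematics subject classification:* 65F10, 65F50, 15A60.

*Key words:* Hermitian and skew-Hermitian splitting, Spectral radius, Weighted norm.

## 1. Introduction

Let

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\qquad x,b\in\mathbb C^n, \tag{1.1}$$

be a system of linear equations, and write

$$A=H+S,\qquad H=\tfrac12(A+A^*),\qquad S=\tfrac12(A-A^*). \tag{1.2}$$

Throughout, $A$ is positive definite, meaning that its Hermitian part $H$ is positive definite. The Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub and Ng [1] treats (1.1) by solving alternately with $\alpha I+H$ and $\alpha I+S$. It converges for every $\alpha>0$.

Many variants change the shift $\alpha I$. The preconditioned HSS method replaces $I$ by one Hermitian positive definite matrix [2, 4]. The lopsided method omits the first shift [9]; see also [6]. The asymmetric method uses different parameters in the two half-steps [8], and its preconditioned form is studied in [12]. Yin and Dou [13] allowed each half-step its own matrix as well as its own parameter.

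**Method 1.1. The GPHSS iteration method** [13]. *Fix Hermitian positive definite matrices $P_1,P_2$ and numbers $\alpha\ge0$, $\beta>0$. Starting from any $x^{(0)}$, define the iterates for $k=0,1,2,\ldots$ by*

$$\begin{cases}(\alpha P_1+H)x^{(k+\frac12)}=(\alpha P_1-S)x^{(k)}+b,\\ (\beta P_2+S)x^{(k+1)}=(\beta P_2-H)x^{(k+\frac12)}+b.\end{cases} \tag{1.3}$$

Their main result [13, Theorem 2.1] bounds the spectral radius of the iteration matrix. As in [1], the proof passes to a similar matrix that is a product of two factors. It scales one factor by $P_1^{1/2}$ and the other by $P_2^{1/2}$, and splits each into a Cayley transform and two correction terms. The six terms are estimated separately, and the passage between the two scalings costs the condition number of $P_1^{-1/2}P_2^{1/2}$. We know of no other earlier proof for arbitrary $P_1$ and $P_2$.

In this paper both factors are measured in one norm, determined by the sum of the shifts,

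$$W=\alpha P_1+\beta P_2. \tag{1.4}$$

No splitting of the factors and no passage between scalings is then needed, and the condition number drops out of the bound.

Several ingredients come from earlier work. The reduction to two factors is that of [1]. When the shifts coincide, our norm amounts to the usual scaling by the common shift, as in [4, 10], and the expansion of a square is the calculation behind Kellogg's lemma [7]. The matrix $W=(\alpha P_1+H)+(\beta P_2+S)-A$ occurs in the splitting induced by an alternating iteration [3]. For scalar shifts, our factors are multiples of the relaxed resolvents used in Douglas–Rachford splitting with unequal step sizes [5, 11]. What we add is the use of $W^{-1}$ as the weight for two unrelated shift matrices, together with the resulting estimates.

Section 2 contains the theorem and its complete proof. Section 3 records two further consequences of the argument and an example, and Section 4 concludes.

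## 2. Convergence Analysis of the GPHSS Iteration

For Hermitian matrices, $X\preceq Y$ (respectively, $X\prec Y$) means that $Y-X$ is positive semidefinite (respectively, positive definite). Recall that inversion reverses this order on positive definite matrices. The Euclidean norm is $\|\cdot\|_2$, and $\kappa(X)=\|X\|_2\|X^{-1}\|_2\ge1$.

**Theorem 2.1.** *Let $A\in\mathbb C^{n\times n}$ be positive definite, with $H,S$ as in (1.2). Let $P_1,P_2$ be Hermitian positive definite, and let $\alpha\ge0$, $\beta>0$. Then (1.3) is well defined and has the iteration matrix*

$$M(\alpha,\beta)=(\beta P_2+S)^{-1}(\beta P_2-H)(\alpha P_1+H)^{-1}(\alpha P_1-S). \tag{2.1}$$

*Put $\widehat P=P_1^{-1/2}P_2^{1/2}$, $\widehat H=P_1^{-1/2}HP_1^{-1/2}$ and $\widehat S=P_2^{-1/2}SP_2^{-1/2}$. Write $\gamma_i$ for the eigenvalues of $\widehat P\widehat P^*=P_1^{-1/2}P_2P_1^{-1/2}$, $\lambda_i$ for those of $\widehat H$, and $\theta_i$ for the singular values of $\widehat S$. Define*

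$$\delta_1=\Big(\beta\max_i|\gamma_i-1|+|\beta-\alpha|\Big)\max_i\frac1{\alpha+\lambda_i}+\max_i\frac{|\lambda_i-\alpha|}{\lambda_i+\alpha}, \tag{2.2a}$$

$$\delta_2=1+\frac dr,\qquad\text{where}\quad d=\alpha\max_i\Big|\frac1{\gamma_i}-1\Big|+|\alpha-\beta|,\quad r=\min_i\sqrt{\beta^2+\theta_i^2}. \tag{2.2b}$$

*Then*

$$\rho(M(\alpha,\beta))\le\delta_1\delta_2. \tag{2.3}$$

*In particular, $\rho(M(\alpha,\beta))\le\kappa(\widehat P)\delta_1\delta_2$, which is the bound of* [13, Theorem 2.1].

*Proof.* The matrices $M_1=\alpha P_1+H$, $M_2=\beta P_2+S$ and $W=\alpha P_1+\beta P_2$ are positive definite, hence invertible. Eliminating $x^{(k+\frac12)}$ from (1.3) gives (2.1). Since $\beta P_2-H=W-M_1$ and $\alpha P_1-S=W-M_2$,

$$M_2\,M(\alpha,\beta)\,M_2^{-1}=T_1T_2,\qquad T_j=WM_j^{-1}-I. \tag{2.4}$$

Give $\mathbb C^n$ the inner product $\langle x,y\rangle=y^*W^{-1}x$, and let $\|\cdot\|$ denote its vector and operator norms. It suffices to show that $\|T_j\|\le\delta_j$ for $j=1,2$.

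*The first factor.* The matrix $W^{-1}T_1=M_1^{-1}-W^{-1}$ is Hermitian, so $T_1$ is self-adjoint and $\|T_1\|=|\mu|$ for some eigenvalue $\mu$. Write an eigenvector as $M_1u$ with $u^*P_1u=1$. Then $(\beta P_2-H)u=\mu(\alpha P_1+H)u$. Multiplying by $u^*$, and putting $\gamma=u^*P_2u$ and $\lambda=u^*Hu$, we get

$$\|T_1\|=\frac{|\beta\gamma-\lambda|}{\alpha+\lambda}\le\frac{\beta|\gamma-1|+|\beta-\alpha|}{\alpha+\lambda}+\frac{|\lambda-\alpha|}{\lambda+\alpha}\le\delta_1. \tag{2.5}$$

The last step holds because the Rayleigh quotients $\gamma$ and $\lambda$ lie between the extreme $\gamma_i$ and the extreme $\lambda_i$, respectively, and the functions $\gamma-1$, $1/(\alpha+\lambda)$ and $(\lambda-\alpha)/(\lambda+\alpha)$ are monotone.

*The second factor.* Write an arbitrary vector as $v=M_2u$, so that $T_2v=Wu-v$. Expanding the square and using $M_2+M_2^*=2\beta P_2$ gives

$$\|T_2v\|^2=\|v\|^2+u^*(W-2\beta P_2)u. \tag{2.6}$$

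Now $P_1\preceq(\max_i\gamma_i^{-1})P_2$ and $\alpha/\gamma_i\le\beta+d$ for all $i$, so $W\preceq(2\beta+d)P_2$. Using first $S^*=-S$ and then the inverse of this inequality, we find

$$r^2\,u^*P_2u\le\beta^2u^*P_2u+\|\widehat SP_2^{1/2}u\|_2^2=v^*P_2^{-1}v\le(2\beta+d)\|v\|^2. \tag{2.7}$$

The last term of (2.6) is at most $d\,u^*P_2u$. Hence, by (2.7) and $\beta\le r$,

$$\|T_2\|^2\le1+\frac{d(2\beta+d)}{r^2}\le\Big(1+\frac dr\Big)^2=\delta_2^2.\qquad\square$$

We add two remarks. First, no two of the matrices $P_1,P_2,H,S$ need commute. The cases $\alpha=0$ and singular $S$ require no separate treatment.

Second, the proof bounds the error at every step. If $e^{(k)}=x^{(k)}-A^{-1}b$, then (2.4) gives $M_2e^{(k+1)}=T_1T_2M_2e^{(k)}$, and therefore

$$\|M_2e^{(k+1)}\|\le\delta_1\delta_2\,\|M_2e^{(k)}\|.$$

## 3. Further Consequences and an Example

Yin and Dou observed that their bound, specialized to $P_1=P_2$, is weaker than the bound of [8]. The equalities in (2.5) and (2.6) also remove this loss.

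**Corollary 3.1.** *Under the hypotheses of Theorem 2.1, $\rho(M(\alpha,\beta))\le\omega_1\omega_2\le\delta_1\delta_2$, where*

$$\omega_1=\max_{i,j}\frac{|\beta\gamma_i-\lambda_j|}{\alpha+\lambda_j},\qquad \omega_2=\left(1+\max_{i,j,k}\frac{(\alpha/\gamma_i-\beta)(\alpha/\gamma_j+\beta)}{\beta^2+\theta_k^2}\right)^{1/2}. \tag{3.1}$$

*Proof.* The function $(\beta\gamma-\lambda)/(\alpha+\lambda)$ is monotone in each variable, so the equality in (2.5) gives $\|T_1\|\le\omega_1$. The inequalities in (2.5), applied to each pair $(\gamma_i,\lambda_j)$, give $\omega_1\le\delta_1$.

For $v=M_2u\ne0$, identity (2.6) can be written as

$$\frac{\|T_2v\|^2}{\|v\|^2}-1=\frac{u^*(\alpha P_1-\beta P_2)u}{u^*P_2u}\cdot\frac{v^*P_2^{-1}v}{v^*W^{-1}v}\cdot\frac{u^*P_2u}{v^*P_2^{-1}v}.$$

The eigenvalues of $P_2^{-1}P_1$ are the numbers $1/\gamma_i$. Hence the first two quotients on the right lie in the convex hulls of $\{\alpha/\gamma_i-\beta\}$ and $\{\alpha/\gamma_j+\beta\}$, respectively. By the equality in (2.7), the third lies in the convex hull of $\{1/(\beta^2+\theta_k^2)\}$. The product is linear in each of its three factors, so its maximum over these intervals is attained at endpoints. Thus $\|T_2\|\le\omega_2$.

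Finally, $\alpha/\gamma_i-\beta\le d$ and $0<\alpha/\gamma_j+\beta\le2\beta+d$, so $\omega_2^2\le1+d(2\beta+d)/r^2\le\delta_2^2$. The assertion follows from (2.4). $\square$

If $P_1=P_2$, then every $\gamma_i$ equals $1$, and the corollary reads

$$\rho(M(\alpha,\beta))\le\max_j\frac{|\beta-\lambda_j|}{\alpha+\lambda_j}\cdot\max_k\sqrt{\frac{\alpha^2+\theta_k^2}{\beta^2+\theta_k^2}}. \tag{3.2}$$

This is the known bound for the asymmetric method and its preconditioned form [8, 12]. For $P_1=P_2=I$, it reduces to the bound of [1] when $\alpha=\beta$, and to that of [6, 9] when $\alpha=0$.

The same two equalities give a convergence criterion that does not involve $S$.

**Corollary 3.2.** *In addition to the hypotheses of Theorem 2.1, assume that*

$$\alpha P_1\preceq\beta P_2\prec\alpha P_1+2H. \tag{3.3}$$

*Then (1.3) converges to the solution of (1.1) from every starting vector.*

*Proof.* The first inequality says that $W-2\beta P_2\preceq0$, so $\|T_2\|\le1$ by (2.6). The second gives $\beta\gamma-\lambda<\alpha+\lambda$ in (2.5), while $\beta\gamma-\lambda>-(\alpha+\lambda)$ always holds. Hence $\|T_1\|<1$, and $\rho(M(\alpha,\beta))<1$ by (2.4). $\square$

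**Example 3.1.** Let $n=3$, $\alpha=\beta=1$, $P_1=H=I$ and $P_2=\operatorname{diag}(1,1,2)$, and let $S$ be any nonzero real skew-symmetric matrix. The $\gamma_i$ are $1,1,2$, and all $\lambda_i$ equal $1$. Since $n$ is odd, $S$ is singular and $r=1$. Thus $\delta_1=1/2$, $\delta_2=3/2$ and $\kappa(\widehat P)=\sqrt2$, so that

$$\delta_1\delta_2=\frac34<1<\frac{3\sqrt2}{4}=\kappa(\widehat P)\delta_1\delta_2.$$

Here (2.3) proves convergence, whereas the bound of [13] is inconclusive. Corollary 3.1 lowers the estimate further, to $\omega_1\omega_2=1/2$.

## 4. Conclusion

For a positive definite matrix $A$, Hermitian positive definite $P_1,P_2$ and parameters $\alpha\ge0$, $\beta>0$, we have proved the spectral radius bound of Yin and Dou without its condition number factor. In the inner product defined by $(\alpha P_1+\beta P_2)^{-1}$, one factor is bounded by a Rayleigh quotient and the other by expanding a square. The same calculation recovers the known two-parameter bound when $P_1=P_2$. All the results concern the iteration (1.3) with exact inner solves.
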